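# Optimal query bounds for solving Lipschitz quasi-equilibrium problems under a trajectory-dependent condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thang and Le analysed an extragradient-type algorithm for quasi-equilibrium problems under a condition $T^*\neq\emptyset$ imposed only along its iterates, in place of the usual global condition $S^*\ne\emptyset$. We determine the cost of this relaxation in $\mathbb R^n$, for smooth pseudomonotone bifunctions and compact convex valued $\Lambda$-Lipschitz constraint mappings on possibly unbounded sets, with $\Lambda$ at least an absolute constant. Under their condition, finding an $\varepsilon$-solution takes $\Theta(\varepsilon^{-2})$ queries for every $n\ge2$. Their algorithm is therefore optimal among all randomized algorithms already in the plane, whereas $O(n\log(1/\varepsilon))$ queries suffice under the usual condition. If $T^*$ contains a solution, the complexity is $\Theta(\varepsilon^{-1})$, $\Theta(\varepsilon^{-3/2})$ and $\Theta(\varepsilon^{-2})$ for $n=1$, $n=2$ and $n\ge3$, respectively. For $n\ge3$ the exponent remains $2$ if the condition holds from every starting point, or the bifunction is strictly monotone, or the feasible set is compact.

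**Keywords:** Quasi-equilibrium problem, extragradient method, query complexity, lower bound, Fejér monotonicity

## 1 Introduction

Let $C\subset\mathbb R^n$ be closed and convex, let $T:C\to2^C$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. We study the quasi-equilibrium problem

$$\text{(QEP)}\qquad\text{Find }p\in T(p)\text{ such that }f(p,y)\ge0\text{ for all }y\in T(p),$$

and denote its solution set by $Sol$. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives a quasi-variational inequality, and $f=0$ gives a fixed point problem.

Projection, extragradient and proximal methods for (QEP) are commonly analysed (see e.g. [1–3]) under the condition

$$S^*:=\{x\in\cap_{z\in C}T(z)\mid f(x,y)\ge0\ \ \forall y\in\cup_{z\in C}T(z)\}\neq\emptyset.\tag{1}$$

In [4], Thang and Le proposed a method with adaptive step sizes, recalled below as Algorithm 1, for which a weaker condition on its own iterates $x^k$ suffices:

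$$T^*:=\{x\in\cap_{k}T(x^k)\mid f(x,y)\ge0\ \ \forall y\in\cup_kT(x^k)\}\neq\emptyset.\tag{2}$$

For pseudomonotone $f$ and under continuity assumptions, their Theorem 15 states that all cluster points are solutions, and that the whole sequence converges if $f$ is strictly monotone. Their Example 11 satisfies (2) but not (1). In that example, and also in the strictly monotone case, one has

$$T^*\cap Sol\ne\emptyset.\tag{3}$$

Clearly (1) implies (3), and (3) implies (2).

Our aim is to find how far any algorithm can improve on Algorithm 1 under these conditions. For smooth pseudomonotone $f$ and compact convex valued $\Lambda$-Lipschitz $T$, with $\Lambda$ at least an absolute constant and $C$ possibly unbounded, the number of queries needed for accuracy $\varepsilon$ is as follows.

**Table 1:** Query complexity under assumptions $(A_1)$–$(A_3)$ of Section 3.

| Condition | $n=1$ | $n=2$ | $n\ge3$ |
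|---|---|---|---|
| (1) | $O(\log(1/\varepsilon))$ | $O(\log(1/\varepsilon))$ | $O(n\log(1/\varepsilon))$ |
| (3) | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-3/2})$ | $\Theta(\varepsilon^{-2})$ |
| (2) | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |

Conditions (1) and (2) support the same convergence proof, but in fixed dimension their complexities are exponentially far apart. Under (2) with $n\geq 2$, cutting planes, acceleration and randomization can gain only a constant factor over Algorithm 1 in the worst case.

The first row adapts the extragradient cut of Anagnostides, Farina, Sandholm and Zhang [5] for variational inequalities with a Minty solution. The bound $O(\varepsilon^{-2})$ is a quantitative form of [4, Lemma 13]. Our contributions are the lower bounds and the bound $O(\varepsilon^{-3/2})$. We know of no earlier complexity bounds under (2) or (3).

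The closest lower bounds in fixed dimension concern other problems. Hirsch, Papadimitriou and Vavasis [6] hid Brouwer fixed points in fields of small displacement, an idea we also use, and Chen and Teng [7] treated randomized algorithms. Those works impose no condition that makes an iteration converge. For stationary points of smooth functions, gradient descent is optimal among randomized methods, up to logarithms, from dimension six on [8]. In our setting, every constraint set along the trajectory must contain a common point. The main construction meets this requirement while concealing where the trajectory ends.

Section 2 describes the query model and the tools. Section 3 proves Table 1. Section 4 extends the bound $\Omega(\varepsilon^{-2})$ to four smaller classes of problems.

## 2 Preliminaries

We write $P_K$ for the projection onto a closed convex set $K$, $d^H$ for the Hausdorff distance, $B(x,r)$ for the closed ball, $e_i$ for the unit vectors, and $a_+=\max\{a,0\}$. Recall that a point $z\in K$ equals $P_K(x)$ if and only if

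$$\langle x-z,y-z\rangle\le0\quad\forall y\in K.\tag{4}$$

**Definition 1** The bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *strictly monotone* if $f(x,y)+f(y,x)<0$ whenever $x\ne y$.

**Definition 2** A point $x\in C$ is an *$\varepsilon$-solution* if $\operatorname{dist}(x,T(x))\le\varepsilon$ and $f(x,y)\ge-\varepsilon$ for all $y\in T(x)$.

An algorithm is given $C$, $x^0$ and $\varepsilon$. A *query* at any $x\in C$ returns the whole set $T(x)$ and the whole function $f(x,\cdot)$ with its gradient. Other computation is free. The *complexity* of a class is the least $M$ such that some randomized algorithm, using at most $M$ queries, returns an $\varepsilon$-solution with probability at least $2/3$ on every instance of the class.

**Lemma 3**

(i) (Grünbaum [9]) *A closed halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

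(ii) (Blaschke, see [10]) *A planar compact convex set with inradius $r$ lies in a strip of width $3r$.*

**Lemma 4** (See [7], Theorem 2.2) *Consider maps $D:\{1,\dots,m\}^3\to\{0,\pm e_1,\pm e_2,\pm e_3\}$ such that $a+D(a)$ is always a grid point, and no two points at $\ell_\infty$-distance $1$ have opposite nonzero values. A randomized algorithm that finds a zero of every such $D$ needs $\Omega(m^2)$ expected evaluations in the worst case.*

Since a zero can be checked and a failed run repeated, the same bound holds for algorithms with success probability $1/2$. The next lemma is a standard indistinguishability argument.

**Lemma 5** *Fix $f$ and $T_0$. Let $T$ be a random mapping and $E$ a random set such that $T=T_0$ outside $E$ and $\Pr(x\in E)\le\pi_0$ for each $x\in C$. Run an algorithm with at most $M$ queries on $T$ and on $T_0$, with the same seed. With probability at least $1-(M+1)\pi_0$, both runs return the same point, and this point is outside $E$.*

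*Proof.* The queries and the output of the run on $T_0$ are independent of $E$. They all avoid $E$ with the stated probability, and then the two runs coincide. □

## 3 Query complexity of quasi-equilibrium problems

Fix $\Lambda>0$. An *instance* is a quadruple $(C,f,T,x^0)$ with $x^0\in C$ that satisfies the following assumptions.

$(A_1)$ $f$ is continuous and pseudomonotone, $f(x,x)=0$, and each $f(x,\cdot)$ is convex and differentiable on a neighbourhood of $C$.

$(A_2)$ $F(x):=\nabla f(x,\cdot)(x)$ is $1$-Lipschitz, and $\|F(x^0)\|\le1$.

$(A_3)$ The sets $T(x)\subset C$ are nonempty, compact and convex, $d^H(T(x),T(y))\le\Lambda\|x-y\|$, and $T(x^0)\subset B(x^0,1)$.

These are normalized, quantitative versions of the assumptions of [4, Theorem 15].

**Algorithm 1** (Thang and Le [4]) Fix $\lambda_0>0$, $\nu\in(0,1)$, $\gamma\in(0,2)$ and positive summable sequences $\{\rho_k\}$, $\{\kappa_k\}$. Put $\gamma_k=\gamma+\kappa_k$. For $k=0,1,\dots$ compute

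$$\begin{aligned}
y^k&=P_{T(x^k)}(x^k-\lambda_kF(x^k)),\\
d^k&=x^k-y^k-\lambda_k(F(x^k)-F(y^k)),\\
\tau_k&=\gamma_k|\langle x^k-y^k,d^k\rangle|/\|d^k\|^2,\\
x^{k+1}&=P_{T(x^k)}(x^k-\tau_k\lambda_kF(y^k)),\\
\lambda_{k+1}&=\min\{\nu\|x^k-y^k\|/\|F(x^k)-F(y^k)\|,\ \lambda_k+\rho_k\}.
\end{aligned}$$

Here $\tau_k=0$ if $d^k=0$, and $\lambda_{k+1}=\lambda_k+\rho_k$ if $F(x^k)=F(y^k)$.

**Remark 6** (i) We omit the stopping tests of [4], since $F(x^k)=0$ or $F(y^k)=0$ does not imply $x^k\in T(x^k)$. Stopping early only enlarges $T^*$, so our lower bounds also hold if the tests are kept.

(ii) The parameters are arbitrary but fixed. The letter $c$ denotes positive constants that may change between occurrences. These, and the constants in $O$ and $\Omega$, depend only on $\Lambda$ and the parameters. We always take $\varepsilon$ sufficiently small.

(iii) If $f=0$, then $x^{k+1}=P_{T(x^k)}(x^k)$ for all choices of parameters. □

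One query determines the residual

$$R(x)=\max\Big\{\operatorname{dist}(x,T(x)),\ \max_{z\in T(x)}\langle F(x),x-z\rangle\Big\}.$$

By convexity of $f(x,\cdot)$, the inequality $R(x)\le\varepsilon$ makes $x$ an $\varepsilon$-solution. Also $R=0$ on $Sol$, because a solution $p$ minimizes $f(p,\cdot)$ over $T(p)$.

**Lemma 7** *For each $r>0$ there is $c_r$, depending only on $r$ and $\Lambda$, such that on $C\cap B(x^0,r)$ the function $R$ is $c_r$-Lipschitz and*

$$R(x)\le c_r(1+1/\lambda)\|x-P_{T(x)}(x-\lambda F(x))\|\quad\forall\lambda>0.$$

*Proof.* On this set $\|F(x)\|\le1+r$ and $T(x)\subset B(x^0,1+\Lambda r)$. The first claim follows from these bounds and the Lipschitz continuity of $F$ and $T$. If $y$ is the displayed projection and $z\in T(x)$, then (4) gives

$$\langle F(x),x-z\rangle\le\langle F(x),x-y\rangle+\lambda^{-1}\langle x-y,y-z\rangle.$$

Together with $\operatorname{dist}(x,T(x))\le\|x-y\|$, this proves the second claim. □

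The first $N\ge1$ iterations use $2N$ queries and determine the compact convex set

$$K_N=\{q\mid q\in T(x^k),\ \langle F(y^k),y^k-q\rangle\ge0\ \text{ for }0\le k<N\}\subset B(x^0,1).$$

For $p\in T^*$, convexity and pseudomonotonicity give $\langle F(y^k),p-y^k\rangle\le f(y^k,p)\le0$. Hence $T^*\subset K_N$.

**Lemma 8** *Let $K_N\neq\emptyset$. Then $\|x^k-x^0\|\le c$ for $k\le N$. If moreover $R(x^k)>\varepsilon$ for all $k<N$, then*

(i) $N\le c+c\varepsilon^{-2}$;

(ii) $N\le c+c/(r\varepsilon)$ *whenever $K_N$ contains a ball of radius $r>0$.*

*Proof.* Fix $k<N$. Put $w=x^k-y^k$, $s=x^k-x^{k+1}$, $v=F(y^k)$, and drop the index from $d^k,\tau_k,\lambda_k$. Applying (4) to $y^k$ gives $\langle d-\lambda v,s-w\rangle\ge0$. Let $q\in T(x^k)$ satisfy $\langle v,y^k-q\rangle\ge0$. Applying (4) to $x^{k+1}$, we obtain

$$\langle s,q-x^{k+1}\rangle\le\tau\lambda\langle v,q-x^{k+1}\rangle\le\tau\lambda\langle v,s-w\rangle\le\tau\langle d,s-w\rangle.\tag{5}$$

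Consequently,

$$\begin{aligned}\Delta_k(q)&:=\|x^k-q\|^2-\|x^{k+1}-q\|^2\\&=\|s\|^2-2\langle s,q-x^{k+1}\rangle\ \ge\ 2\tau\langle d,w\rangle-\tau^2\|d\|^2.\end{aligned}\tag{6}$$

Taking $q=y^k$ in (5) and using $\tau\|d\|\le\gamma_k\|w\|$, we also get

$$\tau\langle d,w\rangle\le\langle s,w+\tau d\rangle\le(1+\gamma_k)\|s\|\|w\|.\tag{7}$$

Let $\mu=(1+\nu)/2$. Call $k$ *regular* if $\lambda\|F(x^k)-v\|\le\mu\|w\|$ and $\gamma_k\le1+\gamma/2$. For such $k$ we have $\langle d,w\rangle\ge(1-\mu)\|w\|^2$ and $\|d\|\le2\|w\|$, so

$$\tau\langle d,w\rangle\ge\tfrac14\gamma(1-\mu)^2\|w\|^2,\qquad\tau^2\|d\|^2=\gamma_k\tau\langle d,w\rangle.$$

By (6) and (7), every regular $k$ satisfies

$$\Delta_k(q)\ge\|w\|^2/c\quad\forall q\in K_N,\qquad\|s\|\ge\|w\|/c.\tag{8}$$

At most $c$ indices are irregular. Indeed, $\kappa_k\to0$. If the first requirement fails, then $\lambda_k>\mu$ and $\lambda_{k+1}<\nu\lambda_k/\mu$, so the step size drops by more than $\mu-\nu$. The sum of all drops is at most $\lambda_0+\sum\rho_k$.

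Fix $q\in K_N$. Regular steps do not increase $\|x^k-q\|$. Every step satisfies $\|x^{k+1}-x^0\|\le1+\Lambda\|x^k-x^0\|$, since $x^{k+1}\in T(x^k)$. Hence $\|x^k-x^0\|\le c$. By telescoping, the sum of $\Delta_k(q)$ over regular $k<N$ is then at most $c$.

Now let $R(x^k)>\varepsilon$ for all $k<N$. Since $\lambda_k\ge\min\{\nu,\lambda_0\}$, Lemma 7 gives $\|w\|\ge\varepsilon/c$, and (i) follows from (8).

For (ii) we use the classical argument for Fejér sequences relative to a set with interior (see [11], Chapter 5). If $B(q,r)\subset K_N$ and $k$ is regular, then

$$0\le\Delta_k(q+rs/\|s\|)=\Delta_k(q)-2r\|s\|.$$

Thus $\Delta_k(q)\ge r\varepsilon/c$, and summation proves (ii). □

**Theorem 9** *Assume $(A_1)$–$(A_3)$. An $\varepsilon$-solution can be found deterministically with*

(i) *$O(\varepsilon^{-2})$ queries under (2), by running Algorithm 1 until $R(x^k)\le\varepsilon$;*

(ii) *$O(\varepsilon^{-1})$ queries under (2) if $n=1$;*

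(iii) *$O(\varepsilon^{-3/2})$ queries under (3) if $n=2$;*

(iv) *$O(n\log(1/\varepsilon))$ queries under (1).*

*Proof.* (i) This is Lemma 8(i).

(ii) By Lemma 8, some point of $C\cap B(x^0,c)$ has residual at most $\varepsilon/2$. By Lemma 7, it suffices to query a net of $O(1/\varepsilon)$ points of this interval.

(iii) Run $N=\lceil\varepsilon^{-3/2}\rceil$ iterations. If all residuals exceed $\varepsilon$, then $K_N$ has inradius $O(\sqrt\varepsilon)$ by Lemma 8(ii). By Lemma 3(ii), it lies in a rectangle with sides $2$ and $O(\sqrt\varepsilon)$. It therefore contains an $(\varepsilon/c_1)$-net of $O(\varepsilon^{-3/2})$ points, with $c_1$ as in Lemma 7. Since $K_N$ contains a solution, one of these points has residual at most $\varepsilon$.

(iv) Let $p\in S^*$ and start with $K=T(x^0)$. Query the centroid $x$ of $K$, and stop if $R(x)\le\varepsilon$. Otherwise put

$$y=P_{T(x)}(x-\tfrac12F(x)),\qquad d=x-y-\tfrac12(F(x)-F(y)).$$

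Lemma 7 gives $\|x-y\|\ge\delta:=\varepsilon/(3c_1)$. By (4) and pseudomonotonicity, $\langle d,y-p\rangle\ge0$. Hence

$$\langle d,x-p\rangle\ge\langle d,x-y\rangle\ge\tfrac12\|x-y\|^2\ge\delta\|d\|/3>0.$$

Replace $K$ by $\{z\in K\mid\langle d,z-x\rangle\le0\}$ and repeat. The set $p+\frac\delta6(T(x^0)-p)$ lies in $T(x^0)\cap B(p,\delta/3)$, so it survives every cut. Lemma 3(i), applied in the affine hull of $T(x^0)$, bounds the number of cuts by $O(n\log(6/\delta))$. □

We turn to the lower bounds. The mappings constructed below depend on a small number $h$, and satisfy $T(x^0)\subset B(x^0,16)$. We show that it is hard to find a point with

$$\operatorname{dist}(x,T(x))<h/10.\tag{9}$$

Dividing $C$ and $x^0$ by $16$ and passing to $T(16x)/16$ and $F(16x)/16$ restores $(A_3)$. This preserves Lipschitz constants and rescales the iterates. With $h=200\varepsilon$, an $\varepsilon$-solution then yields (9). An instance in $\mathbb R^n$ is also an instance in every higher dimension.

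In the following example, the trajectory zigzags for many steps while hardly advancing. At one hidden step it receives a tiny displacement. Repeated doubling later turns this displacement into the coordinates of a line, along which the trajectory travels to a hidden solution.

**Example 10** Let $f=0$ and $C=\mathbb R\times[-1,1]^2$, with points $x=(t,u,z)$. Let $0<h\le\beta\le1/32$ and $x^0=(-1,0,h)$. Choose an odd integer $m$ such that $\sigma=2^{-m}$ satisfies

$$8h\beta\le\sigma<32h\beta.$$

In particular $\sigma\le h$. Put $N=1/\sigma$ and define

$$A(x)=\begin{pmatrix}t+\max\{\sigma,t\}+(h-|z|)_+\\ u+\min\{u_+,t_+\}\\ -z-\operatorname{sgn}(z)\min\{(|z|-h)_+,t_+\}\end{pmatrix},$$

$$G_0(x)=\begin{cases}P_CA(x)&\text{if }t\le1/2,\\(2-2t)P_CA(x)+(2t-1)(x+he_1)&\text{if }1/2\le t\le1,\\x+he_1&\text{if }t\ge1.\end{cases}$$

The hidden data are $j\in\{0,\dots,N-1\}$, $\theta\in[3,4]$ and $\xi,\zeta\in[0,1/8]$. Put $t_j=-1+j\sigma$ and $q=(\theta,\xi,h+\zeta)$, and let

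$$G(x)=P_C\Big(G_0(x)+(\sigma-|t-t_j|)_+\big(0,\xi,(-1)^{j+1}\zeta\big)\Big)-(h-\|x-q\|)_+e_1.$$

With $Q=[2,7]\times[-1,1]\times[-\beta,\beta]$, define

$$T(x)=\operatorname{conv}\big(\{G(x)\}\cup(te_1+Q)\big).$$

Define $T_0$ in the same way from $G_0$. Then $T=T_0$ outside

$$E=\{x\mid|t-t_j|<\sigma\}\cup B(q,h).$$

The *planar version* is obtained by setting $\xi=0$ and deleting the coordinate $u$. □

**Lemma 11** *Both versions of Example 10 have the following properties.*

(i) *$T$ is Lipschitz with an absolute constant, and $T(x)\subset C\cap B(x,8)$.*

(ii) *No point outside $B(q,h)$ satisfies (9). For $T_0$, no point satisfies (9).*

(iii) *$6e_1\in T^*$. If $h+\zeta\le\beta$, then $q\in T^*\cap Sol$.*

*Proof.* (i) The map $A$ and both perturbations have absolute Lipschitz constants, and $P_CA(x)-x$ is bounded for $1/2\le t\le1$. So $G$, and hence $T$, has an absolute Lipschitz constant. The first coordinate $g(x)$ of $G(x)-x$ lies in $[0,1]$, which gives the inclusion.

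(ii) Let $x\notin B(q,h)$. If $t\ge1/2$ or $|z|\le h/2$, then $g(x)\ge h/2$. Otherwise, the last coordinate of $G_0(x)$ has modulus at least $|z|>h/2$ and sign opposite to $z$. The perturbation changes this coordinate by at most $\sigma/8$, so its sign is preserved. In both cases $\|G(x)-x\|\ge h/2$.

Write $y\in T(x)$ as $(1-a)G(x)+ay'$, with $a\in[0,1]$ and $y'\in te_1+Q$. The first coordinate shows that $\|y-x\|\ge2a$. Since $\|y'-G(x)\|\le8$,

$$h/2\le\|G(x)-x\|\le\|y-x\|+8a\le5\|y-x\|.$$

The same argument applies to $T_0$ at every point.

(iii) We first compute the orbit $x^{k+1}=G(x^k)$, and then show that it is the sequence of Algorithm 1. Its first coordinates are

$$t_k=-1+k\sigma\quad(k\le N),\qquad t_{N+1+i}=2^i\sigma\quad(0\le i\le m).$$

Put $\bar k=N+1+m$, which is even. Induction gives, for $k\le\bar k$,

$$x^k=\big(t_k,\ a_k\xi,\ (-1)^k(h+a_k\zeta)\big),\qquad a_k=\begin{cases}0&\text{if }k\le j,\\\max\{\sigma,t_k\}&\text{if }k>j.\end{cases}$$

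Indeed, the first perturbation acts only at $k=j$. The other steps with $t_k\le0$ preserve $a_k$, and those with $\sigma\le t_k\le1/2$ double it.

Thus $x^{\bar k}=(1,\xi,h+\zeta)$. From then on $x^{k+1}=x^k+\min\{h,\|x^k-q\|\}e_1$, so the orbit reaches $q$ and stays there.

Write $g=g(x^k)$. We claim that

$$\langle x^{k+1}-x^k,y-x^{k+1}\rangle\ge g/2\quad\forall y\in t_ke_1+Q.\tag{10}$$

For $k\ge\bar k$ the left side is at least $g(2-g)\ge g/2$. For $k<\bar k$ we have $g=\max\{\sigma,t_k\}\le1/2$, $a_k\le g$ and $0\le a_{k+1}-a_k\le g$. The first two coordinates contribute at least $3g/2$ and $-g/4$. The contribution of the third has modulus at most

$$\Big(2h+\frac{3g}8\Big)\Big(2\beta+\frac g4\Big)=4h\beta+g\Big(\frac h2+\frac{3\beta}4+\frac{3g}{32}\Big)\le\frac g2+\frac g4.$$

This proves (10). By (4), $x^{k+1}=P_{T(x^k)}(x^k)$, as required.

Since $-1\le t_k\le4$, we have $6e_1\in t_ke_1+Q$ for every $k$. Now let $h+\zeta\le\beta$. For $k\le\bar k$ we have $q\in t_ke_1+Q$. For $k\ge\bar k$, the point $q$ lies on the segment from $x^{k+1}$ to $x^k+7e_1\in t_ke_1+Q$. Hence $q\in T^*$. Finally, $q=G(q)\in T(q)$. □

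We can now prove the main result.

**Theorem 12** *There is an absolute constant $\Lambda_0$ such that the following holds for every fixed $\Lambda\ge\Lambda_0$ and the instances satisfying $(A_1)$–$(A_3)$.*

(i) *Under (2), the complexity is $\Theta(\varepsilon^{-\min\{n,2\}})$.*

(ii) *Under (3), the complexity is $\Theta(\varepsilon^{-\min\{(n+1)/2,\,2\}})$.*

*Proof.* The upper bounds are in Theorem 9. For the lower bounds we use Lemma 5. If no point satisfies (9) for $T_0$, then an algorithm with $M$ queries finds such a point for $T$ with probability at most $(M+1)\pi_0$. Hence $M+1\ge2/(3\pi_0)$.

For $n=1$, take $f=0$, $C=\mathbb R$, $x^0=0$ and $q$ uniform in $[3,4]$. Let

$$T(t)=[t+\min\{h,|t-q|\},\ t+7],\qquad T_0(t)=[t+h,\ t+7].$$

The iterates increase to $q$, and $q\in T^*\cap Sol$. With $E=B(q,h)$ we can take $\pi_0=2h$.

For $n\ge2$ we use Example 10 with independent hidden data, where $j$ and $\theta$ are uniform. A fixed point lies in the slab $|t-t_j|<\sigma$ with probability at most $2\sigma<64h\beta$. Also $|t-\theta|\le h$ has probability at most $2h$. We distinguish three cases.

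*Case 1: $n=2$, condition (2).* Take $\beta=h$ and $\zeta$ uniform in $[0,1/8]$. Lemma 11(iii) gives (2), and we can take
$$\pi_0=64h^2+2h\cdot16h=96h^2.$$

*Case 2: $n=2$, condition (3).* Take $\beta=2\sqrt h$ and $\zeta$ uniform in $[0,\sqrt h]$. Then $h+\zeta\le\beta$, so (3) holds, and we can take
$$\pi_0=128h^{3/2}+2h\cdot2\sqrt h=132h^{3/2}.$$

*Case 3: $n\geq3$, condition (3).* Take $\beta=2h$, any fixed $\zeta\in[0,h]$, and $\xi$ uniform in $[0,1/8]$. Again (3) holds, and we can take
$$\pi_0=128h^2+2h\cdot16h=160h^2.$$

Since (3) implies (2), all the lower bounds follow. □

**Remark 13** Algorithm 1 alone does not attain the exponent $3/2$. In the planar version with $\beta=h$ and $\zeta=0$, condition (3) holds, yet the first $N=\Omega(h^{-2})$ iterates violate (9). □

## 4 Further hard instances

The instances above have a zero bifunction, an unbounded set $C$ and a special starting point. We now show that, from dimension three on, each of these features can be removed. We enlarge the absolute constant $\Lambda_0$ to cover the constructions of this section.

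**Theorem 14** *Among the instances satisfying $(A_1)$–$(A_3)$, each of the following classes has complexity $\Theta(\varepsilon^{-2})$:*

(i) *$n\ge3$, $\Lambda\ge\Lambda_0$, and (2) holds for every starting point in $C$;*

(ii) *$n\ge3$, $\Lambda\ge\Lambda_0$, (3) holds, and $f$ is strictly monotone;*

(iii) *$n\ge3$, $\Lambda\ge\Lambda_0$, (3) holds, and $C$ is compact;*

(iv) *$n\ge4$, $\Lambda>0$ is arbitrary, (3) holds, $C$ is compact, and $f(x,y)=y_4-x_4$.*

The upper bounds follow from Theorem 9(i). The next four subsections prove the lower bounds.

### 4.1 Every starting point

Let $f=0$ and $C=\{(t,w)\in\mathbb R\times\mathbb C\mid|w|\le1\}$, and let $h\le1/32$. Let $\chi$ be the $6$-periodic function equal to $\min\{t,1,(3-t)_+\}$ on $[0,6]$. Put $\omega(t)=h\chi(t-3)$, so that $\chi\omega=0$.

Choose $\theta\in[17/4,19/4]$ and a point $w_*$ of the unit circle, independently and uniformly. Put

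$$\Gamma=\{(\theta+6l,w_*)\mid l\in\mathbb Z\},\qquad\phi(x)=\min\{1,(\operatorname{dist}(x,\Gamma)/h-5)_+\}.$$

Omitting the arguments of $\chi,\omega,\phi$, define

$$G(x)=\Big(t+\tfrac12\chi+\phi\,(h^2+h-\omega|w|),\ \ (1-\chi)we^{\mathrm i\phi\omega}+\chi\Big),$$

$$T(x)=\operatorname{conv}\{G(x),(t+5,0),(t+15,0)\}\subset C\cap B(x,16).$$

The function $\phi$ is $(1/h)$-Lipschitz and multiplies only terms of size $O(h)$. So $T$ has an absolute Lipschitz constant. Define $G_0$ and $T_0$ by setting $\phi\equiv1$.

*Projections.* Write $G(x)=(t+g,w')$, where $0\le g\le1$. If $\chi>0$, then $\langle w'-w,w'\rangle\le2\chi\le4g$. If $\chi=0$, then

$$\langle w'-w,w'\rangle=|w|^2(1-\cos(\phi\omega))\le\phi h^2\le g.$$

For each of the two vertices $y$ on the axis, it follows that

$$\langle G(x)-x,y-G(x)\rangle\ge4g-\langle w'-w,w'\rangle\ge0.$$

Hence $P_{T(x)}(x)=G(x)$ everywhere, and likewise for $T_0$.

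*Condition (2).* Let $x^k=(t_k,w_k)$ be any trajectory. By periodicity we may assume $-5<t_0\le1$. The sequence $\{t_k\}$ is nondecreasing. Suppose that it exceeds $5$ at some time.

Then some iterate has $t_k\in[1,2]$, which forces $w_{k+1}=1$. The value $w=1$ is preserved by steps taken from $1\le t\le3$. Steps taken from $3\le t\le5$ preserve $|w|$ and increase $t$ by at most $2h$. So some iterate has $t_l\in[4,4+2h]$ and $|w_l|=1$. As long as $t\le5$, the following iterates lie on the helix

$$H(t)=\big(t,w_le^{\mathrm i(t-t_l)/h}\big),$$

and $t$ increases by at most $h^2$ per step.

There is $t_*$ with $|t_*-\theta|\le\pi h$ and $H(t_*)=(t_*,w_*)$. Note that $t_l<t_*-h^2$ and $t_*<5$. For $t\in[t_*-h^2,t_*]$ we have

$$\operatorname{dist}(H(t),\Gamma)\le\pi h+h^2+h\le5h,$$

so $H(t)$ is fixed by $G$. The trajectory therefore cannot pass $t_*$, a contradiction. Thus $-5<t_k\le5$ for all $k$, and $(10,0)\in T^*$.

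*The lower bound.* If $\omega|w|\le h/2$, the first coordinate gives $\|G_0(x)-x\|\ge h/2$. Otherwise $\chi=0$ and

$$\|G_0(x)-x\|\ge2|w|\sin(\omega/2)\ge h/4.$$

So no point satisfies (9) for $T_0$. We have $T=T_0$ outside $E=\{x\mid\operatorname{dist}(x,\Gamma)\le6h\}$, and $\Pr(x\in E)=O(h^2)$ uniformly in $x$. Lemma 5 proves (i). □

### 4.2 Strictly monotone bifunctions

We add to Case 3 of Theorem 12 a small strictly monotone operator that vanishes at $q$. It will depend on $(\theta,\xi)$ only in a slab that is hard to find.

Consider an algorithm with $M\ge1$ queries, where $160(M+1)h^2\le1/6$. Let $I_0=[h,2h]$. For $i=1,\dots,M$, divide the middle third of $I_{i-1}$ into $12M$ equal closed intervals, and choose $I_i$ uniformly among them. Let $h+\zeta$ be the midpoint of $I_M$. Independently, choose $j,\theta,\xi$ as in Case 3.

Let $\psi$ be the continuous function that equals $-|I_i|$ at the left endpoint and $|I_i|$ at the right endpoint of each $I_i$, is affine between consecutive endpoints, and has slope $1$ outside $I_0$. All its slopes lie in $[1,3]$, and $\psi(h+\zeta)=0$. Put

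$$\ell=2/|I_M|,\qquad b(z)=(1-\ell|z-h-\zeta|)_+,\qquad\alpha=1/(25\ell^2).$$

For $\delta>0$, define

$$F(x)=\delta\big(\alpha(t-b(z)\theta),\ \alpha(u-b(z)\xi),\ \psi(z)\big),\qquad f(x,y)=\langle F(x),y-x\rangle.$$

Then $F(q)=0$ and $F$ is $4\delta$-Lipschitz. For $x\ne x'$, put $a=\|(t-t',u-u')\|$ and $a'=|z-z'|$. Since $\|(\theta,\xi)\|\le5$,

$$\langle F(x)-F(x'),x-x'\rangle\ge\delta\big(\alpha a^2-\sqrt\alpha\,aa'+a'^2\big)>0.$$

Thus $f$ is strictly monotone.

*The trajectory is unchanged.* Along the orbit of Lemma 11 we have $\|x^k-q\|\le6$, so

$$g(x^k)\ge\min\{\sigma,\|x^k-q\|\}\ge\sigma\|x^k-q\|/6.$$

By (10), (4) and the bound $\|y-G(x^k)\|\le8$ on $t_ke_1+Q$,

$$P_{T(x^k)}(x^k-v)=G(x^k)\quad\text{whenever }\|v\|\le\sigma\|x^k-q\|/96.\tag{11}$$

Take $\delta=\sigma/c$ with $c$ large. This choice does not depend on the hidden data. Since $\lambda_k\le\lambda_0+\sum\rho_i$, (11) applies to $v=\lambda_kF(x^k)$ and gives $y^k=G(x^k)=P_{T(x^k)}(x^k)$. In particular, $\|y^k-q\|\le\|x^k-q\|$.

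Moreover $\|d^k\|\ge\|x^k-y^k\|/2$, so $\tau_k\le2\gamma_k$. Hence (11) also applies to $v=\tau_k\lambda_kF(y^k)$, and $x^{k+1}=G(x^k)$. By induction the trajectory is unchanged. As $f(q,\cdot)=0$, we get $q\in T^*\cap Sol$.

*The lower bound.* Let $F_0$ be given by the formula for $F$ with $b\equiv0$, and run the algorithm on $(F_0,T_0)$. Call its $i$th query a *hit* if its last coordinate lies in $I_i$. If it is not a hit, its answer is determined by $I_0,\dots,I_i$.

Until the first hit, the $i$th query is therefore a function of the seed and $I_0,\dots,I_{i-1}$. It is the first hit with probability at most $2/(12M)$. So the run queries the slab $z\in I_M$ with probability at most $1/6$.

Given the intervals, this run is independent of $j,\theta,\xi$. Its queries or output meet $E$ with probability at most $160(M+1)h^2\le1/6$. If neither event occurs, the run on $(F,T)$ is identical and its output violates (9). The success probability is at most $1/3$, which proves (ii). □

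### 4.3 Compact feasible sets

On a compact set, the mapping $T_0$ would have a fixed point. We arrange that all its approximate fixed points are hard to find as well.

Place the grid of Lemma 4 on the cube $Z=[11,13]\times[-1,1]^2$, with spacing $\ell\in[h,2h]$. Given $D$, let $\bar D$ be its trilinear interpolation, and put $\Phi(x)=x+\ell\bar D(x)$. This map interpolates a self-map of the grid, so $\Phi(Z)\subset Z$. It has an absolute Lipschitz constant.

On a cell with no zero vertex, the values of $D$ do not cancel. There $\|\bar D(x)\|_1=1$, and so $\|\Phi(x)-x\|\ge h/\sqrt3$.

Take $T$ from Case 3 of Theorem 12. On $C'=[-1,13]\times[-1,1]^2$, define

$$T'(x)=(1-\vartheta)T(x)+\vartheta\,\Phi(P_Z(x)),\qquad\vartheta=\min\{1,(t-5)_+\}.$$

Define $T_0'$ in the same way from $T_0$. Both mappings take values in $C'$ and have absolute Lipschitz constants. The trajectory stays in the region $t\le4$, so (3) still holds with $f=0$.

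Suppose that $x$ satisfies (9) for $T_0'$. Lemma 11(ii) excludes $t\le5$. The range $5\le t\le6$ is also excluded, since every point of $T_0'(x)$ then has first coordinate at least $t+h$. Hence $t>6$, and

$$\|P_Z(x)-\Phi(P_Z(x))\|\le\|x-\Phi(P_Z(x))\|<h/10.$$

A cell containing $P_Z(x)$ therefore has a zero vertex.

Consider a successful algorithm with $M$ queries. If $160(M+1)h^2>1/6$, we are done. Otherwise, Lemma 5 shows that for every $D$ its run on $T_0'$ returns a point satisfying (9) with probability at least $1/2$. Simulating this run and inspecting the final cell takes at most $8(M+1)$ evaluations of $D$. Lemma 4 gives $M=\Omega(h^{-2})$, which proves (iii). □

### 4.4 A linear bifunction and slowly moving constraints

We use the distance function as an exact penalty. Given $\Lambda>0$, put

$$\eta=\min\{1,\Lambda/\Lambda_0\},\qquad r=\min\{1/2,\ \eta\lambda_0,\ \eta\gamma\lambda_0\}.$$

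Rescale the instances of Section 4.3 so that $C'$ has diameter $r$. On $\hat C=C'\times[0,r]$, take the starting point $(x^0,0)$ and define

$$f\big((x,s),(y,s')\big)=s'-s,\qquad\hat T(x,s)=\{(y,s')\in\hat C\mid s'\ge\eta\operatorname{dist}(y,T'(x))\}.$$

The values of $\hat T$ are compact and convex. Changing only the last coordinate of their points shows that $\hat T$ is $\eta\Lambda_0$-Lipschitz. Hence $(A_1)$–$(A_3)$ hold, with $F=e_4$.

Let $\bar x=P_{T'(x)}(x)$ and $a\ge r/\eta$. Every $(y,s')\in\hat T(x,0)$ satisfies

$$\langle x-\bar x,y-\bar x\rangle-as'\le(\|x-\bar x\|-a\eta)\operatorname{dist}(y,T'(x))\le0.$$

So the projection of $(x,-a)$ onto $\hat T(x,0)$ is $(\bar x,0)$.

Since $F$ is constant, $\lambda_k\ge\lambda_0$. Also $\tau_k=\gamma_k$, unless $y^k=x^k$, in which case the iterate does not move. The iterates are therefore those of Section 4.3 with a zero appended, and $(q,0)\in T^*\cap Sol$.

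If $(x,s)$ is an $\varepsilon$-solution, then $s\le\varepsilon$, and some $(y,s')\in\hat T(x,s)$ lies within distance $\varepsilon$ of it. Thus $s'\le2\varepsilon$ and

$$\operatorname{dist}(x,T'(x))\le(1+2/\eta)\varepsilon.$$

Each query to $\hat T$ needs one query to $T'$, so (iv) follows from Section 4.3. □

**Remark 15** The four cases of Theorem 14 are separate statements. We do not know the complexity when (2) holds from every starting point and, in addition, $n=2$ or $C$ is compact.
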